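# Average Coverage in Nonparametric Regression: The Least Proportion of a Curve That a Narrow Band Must Miss

Claude

*Autonomous unpublished manuscript*

Confidence bands for a regression curve are considered when coverage is averaged over the interior points of an equally spaced design. Härdle and Bowman (1988) found that their bias-corrected intervals lose coverage when the second derivative is high, that an inflated residual variance repairs part of the loss, and that simultaneous coverage is poor. This article determines how far any repair can go. A band is required to miss an expected proportion of at most $n^{-a}$ of each curve in a Hölder class with smoothness $r$ and constant of order $n^{\kappa}$, where $\kappa\ge0$ and $r>\kappa+\frac12$. Its expected width is measured over a fixed class with smoothness $s\ge r$. For normal errors and every $a>0$, the least width is found up to a logarithmic factor. It is attained by widening a kernel estimator according to estimated even moments of its bias, with an order that depends on the scale. The largest $a$ that is compatible with the optimal estimation rate follows a staircase with infinitely many steps. For example, let the band have width $n^{-2/5+o(1)}$ for bounded second derivatives, and let it protect against second derivatives of order $n^\kappa$. The best exponent $a$ is then $4/55$ throughout $2/55\le\kappa\le6/55$, and it is below $2/25$ for every $\kappa>0$. For $\kappa=0$ and $r<s$, a version of the lower bound holds for a single fixed curve.

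KEY WORDS: Adaptation; Bias correction; Confidence bands; Minimax lower bound; Moment matching.

## 1. INTRODUCTION

A confidence band built on a smoother must allow for bias as well as variance. Härdle and Bowman (1988) subtracted an estimate of the bias and assessed the variability either by the bootstrap or by a normal approximation. They judged the intervals by their coverage averaged over the design points, obtaining 87% and 92% at a nominal level of 95%. They traced the shortfall to incorrect centering where the second derivative is large. The normal approximation did better because the same centering error enlarged the residuals, and with them the intervals. Simultaneous bands failed, and the authors looked to better estimates of the second derivative for a remedy.

These observations raise a quantitative question. If the center and the width may depend on the data in any way, how small a proportion of the curve can a band of the usual width be guaranteed to miss?

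The two ends of the problem are understood. Intervals that keep their level at every point, and simultaneous bands, cannot shrink at a faster rate for the smoother members of a class (Genovese and Wasserman 2008; Low 1997). Valid procedures therefore use a bound on a derivative (Armstrong and Kolesár 2020), assume additional smoothness (Calonico, Cattaneo, and Farrell 2018), or remove some curves from the model (Hoffmann and Nickl 2011).

Coverage on average, or at most points, is less demanding (Hall and Horowitz 2013; Nychka 1988; Wahba 1983). The closest earlier work is that of Cai, Low, and Ma (2014). They constructed bands that miss a small proportion of any curve of smoothness $r$ and adapt to smoothness up to $2r$, and they showed that this range is maximal. To my knowledge, the trade-off between width and proportion missed has not been determined between these two ends. It turns out that the usual lower bound, which tests one smooth curve against rough alternatives, does not always give the right answer.

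The model is as follows.

*Condition 1.* $Y_i=m(x_i)+\varepsilon_i$, with $x_i=(i-\frac12)/n$ for $i=1,\dots,n$. The errors are independent and identically distributed, with mean 0, variance $\sigma^2>0$, and $E\exp(t|\varepsilon_1|)<\infty$ for some $t>0$.

Fix $0<\eta<\frac12$, and let "av" denote the average over those $i$ for which $\eta\le x_i\le1-\eta$. A *band* is any collection of sets $C_i\subset\mathbb R$ such that the event $t\in C_i$ is jointly measurable in $t$ and the data. Its expected proportion missed and its expected width are

$$M_n(m)=\operatorname{av}P_m\{m(x_i)\notin C_i\},\qquad W_n(m)=\operatorname{av}E_m|C_i|,$$

where $|C_i|$ is Lebesgue measure.

For $u>0$, put $p=\lceil u\rceil-1$ and $[m]_u=\sup_{x\ne y}|m^{(p)}(x)-m^{(p)}(y)|/|x-y|^{u-p}$. Thus $[m]_2=\sup|m''|$ for a twice differentiable curve. Coverage will be required over $\mathcal R_n$, and width will be measured over $\mathcal S$, where

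$$\mathcal R_n=\{m:\sup|m|\le L,\ [m]_r\le Ln^\kappa\},\qquad \mathcal S=\{m:\sup|m|\le L,\ [m]_s\le L\}.$$

The coverage requirement is $M_n(m)\le n^{-a}$.

*Condition 2.* $L>0$, $a>0$, $\kappa\ge0$, $\kappa+\frac12<r\le s$, and $(r,\kappa)\ne(s,0)$.

The case $r=s=2$ describes twice differentiable curves whose second derivative may be high. The case $\kappa=0$ is the classical problem of adaptation between two degrees of smoothness.

Section 2 gives a lower bound for all bands, and Section 3 constructs a band that attains it up to a logarithmic factor. Section 4 derives the consequences for bands of optimal width. Section 5 contains some remarks, and the proofs are collected in the Appendix.

## 2. A LOWER BOUND FOR THE WIDTH

The width is governed by the exponent

$$e=\min_{k\in\{0,2,4,\dots,\infty\}}\ \min_{\lambda\in\mathbb R}\ \max\left\{r\lambda-\kappa,\ \ s\lambda-\frac ak,\ \ \frac{1-\lambda}{2}+\frac{(\lambda-2a)_+}{2k+4}\right\}.\tag{1}$$

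The second entry is omitted when $k=0$, and division by $\infty$ gives 0.

Write $e_k$ for the inner minimum, and put

$$e_S=\frac{s}{2s+1},\qquad e_R=\frac{r-\kappa}{2r+1}.$$

These are the exponents of the usual estimation rates over the two classes. We have $e_\infty=e_S$, and $e_k\ge e_S-a/\{k(2s+1)\}$ for $k\ge2$. The minimum in (1) is therefore attained, and $e_R\le e\le e_S$.

*Theorem 1.* Under Conditions 1 and 2, with normal errors, there are constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and a band satisfies $M_n(m)\le n^{-a}$ for every infinitely differentiable $m\in\mathcal R_n$, then

$$\sup_{m\in\mathcal S}W_n(m)\ge cn^{-e}.$$

The construction behind the theorem explains the form of (1). Divide the unit interval into cells of length $n^{-\lambda}$ and place a bump in each. If all the bumps are low, the curve belongs to $\mathcal S$. Now raise a proportion of order $n^{-a}$ of them to a height of order $n^{-e}$, and adjust the distribution of the other heights so that the first $k+1$ moments are unchanged.

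The first entry of (1) keeps the new curve in $\mathcal R_n$. The second ensures that the low bumps are large enough to absorb the adjustment. The third prevents the tall bumps from being detected, either singly or through the moment of order $k+2$. A band must then allow for tall bumps at many points, even when the curve has none.

The choice $k=0$ is the familiar test of the zero curve against a mixture (see Ingster and Suslina 2003). For $k\ge2$, it is the detail of a smooth curve that conceals the tall bumps. Moment matching is taken from Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). It is also used in testing hypotheses that hold only approximately (Kania, Manole, Wasserman, and Balakrishnan 2025). The passage from coverage to length uses the identity of Pratt (1961).

## 3. WIDENING BY RESIDUAL MOMENTS

We use the estimator of Priestley and Chao (1972),

$$\hat m(x;h)=n^{-1}\sum_{i=1}^nK_h(x-x_i)Y_i,\qquad K_h(u)=h^{-1}K(u/h).$$

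*Condition 3.* $K$ is infinitely differentiable and supported on $[-1,1]$, with $\int K=1$ and $\int u^pK(u)\,du=0$ for all integers $1\le p<s$.

When $s\le2$, a smooth symmetric density will do.

A residual variance carries information about the second moment of the bias. Armstrong, Kolesár, and Plagborg-Møller (2022) used second and fourth moments of the bias to secure average coverage for shrinkage estimators. Carpentier (2013) studied confidence balls in $L_p$ by examining the curve one scale at a time. Converting a single $L_p$ ball to a band by Markov's inequality, however, costs a factor $n^{a/p}$. The construction here lets the order of the moment vary with the scale.

Write $\ell=\log n$. Let $h_j=2^{-j-1}\eta$ for $j=0,\dots,J$, where $J$ is the first index with $h_J\le n^{-(\kappa+1/2)/r}$. The bias at bandwidth $h_p$ is, apart from its sign and a negligible remainder, the sum over $j>p$ of

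$$d_j=(K_{h_j}-K_{h_{j-1}})*m.$$

For each even $k$ with $2\le k\le\ell$, split the data into $k$ interlaced subsamples. For $v=1,\dots,k$ put

$$\hat d_{jkv}(x)=\frac kn\sum_{i\equiv v\ (\mathrm{mod}\ k)}(K_{h_j}-K_{h_{j-1}})(x-x_i)Y_i.$$

This is the amount removed from the residuals of the $v$th subsample when the bandwidth is halved. The subsamples are independent, so

$$T_{jk}=\operatorname{av}\prod_{v=1}^k\hat d_{jkv}(x_i)$$

estimates $\operatorname{av}d_j(x_i)^k$ without knowledge of the error distribution. Define

$$\rho_{jk}=h_j^{1/(2k)}(nh_j)^{-1/2},\qquad U_{jk}=2(T_{jk})_+^{1/k}+\ell^5\rho_{jk}.$$

The allowance for bias at scale $j$ is

$$B_j=\min\left\{\ell n^\kappa h_j^r,\ \ \min_k\,(2Jn^a)^{1/k}U_{jk}\right\}.$$

Finally, let $\hat p$ be the smallest minimizer, over $0\le p\le J$, of

$$w_p=\ell^2(nh_p)^{-1/2}+\sum_{j=p+1}^JB_j,$$

and take

$$C_i=\big[\hat m(x_i;h_{\hat p})-w_{\hat p},\ \hat m(x_i;h_{\hat p})+w_{\hat p}\big].\tag{2}$$

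*Theorem 2.* Under Conditions 1–3, the band (2) satisfies, for all sufficiently large $n$,

$$\sup_{m\in\mathcal R_n}M_n(m)\le n^{-a},\qquad \sup_{m\in\mathcal S}W_n(m)\le n^{-e}(\log n)^7.$$

Moreover, the probability that the proportion actually missed exceeds $n^{-a}$ tends to 0 faster than any power of $n$, uniformly over $\mathcal R_n$.

The band does not use $L$, $s$, or the error distribution. One band is thus optimal under normal errors, up to the logarithmic factor, for every $s$ permitted by the kernel. It has constant width and a global bandwidth, so local smoothing cannot improve the exponent.

## 4. BANDS OF OPTIMAL WIDTH

Theorems 1 and 2 answer the question raised in Section 1. Put

$$\lambda_0=\frac1{2s+1},\qquad \Delta=\frac{(s-r)\lambda_0+\kappa}{r},\qquad b_k=\frac{\lambda_0sk}{(2s+1)k+1}.$$

The number $\Delta>0$ measures the gap between the classes. A bump of height $n^{-e_S}$ needs a length of order $n^{-\lambda_0}$ in $\mathcal S$, but only $n^{-\lambda_0-\Delta}$ in $\mathcal R_n$. Define

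$$a^*=\min_{k=0,2,4,\dots}\max\left\{\frac{\lambda_0-(k+1)\Delta}{2},\ b_k\right\}.\tag{3}$$

*Corollary 1.* Assume Conditions 1 and 2, with normal errors.

(a) There are bands with $\sup_{\mathcal R_n}M_n\le n^{-a}$ for all large $n$ and $\sup_{\mathcal S}W_n\le n^{-e_S+o(1)}$ if and only if $a\le a^*$.

(b) For each even $k\ge2$, we have $a^*=b_k$ whenever

$$\frac{\lambda_0}{(2s+1)k+1}\le\Delta\le\frac{k+1}{k-1}\cdot\frac{\lambda_0}{(2s+1)k+1}.$$

For all $\Delta$ we have $a^*<s/(2s+1)^2$, and $a^*$ tends to this value as $\Delta\to0$ with $s$ fixed.

(c) We have $e=e_R$ if and only if $a\ge(1+2\kappa)/(4r+2)$.

Table 1 displays the first steps for twice differentiable curves.

*Table 1. The Exponent $a^*$ for Bands of Width $n^{-2/5+o(1)}$ When $r=s=2$*

| Range of $\kappa$ | $a^*$ |
|---|---|
| $2/5\le\kappa<3/2$ | $0$ |
| $6/55\le\kappa\le2/5$ | $1/10-\kappa/4$ |
| $2/55\le\kappa\le6/55$ | $4/55$ |
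| $2/63\le\kappa\le2/55$ | $1/10-3\kappa/4$ |
| $2/105\le\kappa\le2/63$ | $8/105$ |
| $\kappa\downarrow0$ | tends to $2/25$ |

The classical argument, $k=0$, excludes only $a>1/10-\kappa/4$. It is not sharp for any $0<\kappa<6/55$. On the step at $4/55$, the obstacle lies at the scale $n^{-12/55}$. There the second moment of the tall bumps is hidden by the smooth curve, and their fourth moment is hidden by the noise. A tighter bound on $m''$ does not improve the exponent until it excludes tall bumps at that scale.

Part (c) identifies the other end of the trade-off. The exponent $e_R$ is that of a simultaneous band that allows for the largest possible bias. When $r=2$, missing a proportion $n^{-(1+2\kappa)/10}$ of the curve already costs as much as simultaneous coverage, up to logarithms.

The theory of Härdle and Bowman concerns a fixed curve, and one might suspect that these limits arise only from demanding uniformity. For $\kappa=0$ this is not so.

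*Theorem 3.* Assume Conditions 1 and 2, with normal errors and $\kappa=0$. Consider a sequence of bands with closed sets $C_i$. Suppose that, for some $e'>e$, we have $W_n(m)=O(n^{-e'})$ for each fixed $m$ with $[m]_s<\infty$. Then there is a fixed $m$ with $[m]_r<\infty$ such that $M_n(m)>n^{-a}$ for infinitely many $n$.

For example, if $s=2$ and $\kappa=0$, then $a^*=4/55$ for $11/7\le r\le11/6$. Take any bands of closed intervals with expected width $n^{-2/5+o(1)}$ at each curve having a Lipschitz derivative. For every $a>4/55$, there is a fixed curve of smoothness $11/6$ at which $M_n>n^{-a}$ infinitely often.

## 5. DISCUSSION

The compensation noticed by Härdle and Bowman can be made systematic. When residual information is separated by scale and moments of all even orders are used, it gives the best possible exponent of the width. Theorem 1 marks the limit of this and every other approach. If the second derivative may be as large as a positive power of $n$, no estimate of it can produce a band that has width $n^{-2/5+o(1)}$ on $\mathcal S$ and misses at most $n^{-2/25}$ of every admissible curve. This is consistent with their convergence theorem, which concerns one curve at one point.

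The bounds differ by a power of $\log n$, and the correct power is left open. The lower bound is proved for normal errors, and the band requires $r$ and $\kappa$ to be specified. The logarithmic factors in (2) were chosen to shorten the proof and are much too large for practical use.

## APPENDIX: PROOFS

Throughout, $n$ is sufficiently large. The letter $C$ denotes constants that depend only on the quantities fixed in Conditions 1–3 and on $\eta$.

### A.1 Proof of Theorem 1

Let $(k,\lambda)$ attain the minimum in (1). Since $e<\frac12$, the third entry gives $\lambda>0$, and the first gives $\lambda<(\kappa+\frac12)/r<1$. Put $\alpha=n^{-a}$ and $w=c_0n^{-e}$. The constant $c_0$ will be chosen small, and the constants $C$ do not depend on it.

*The curves.* Let $b=\lfloor n^{1-\lambda}\rfloor$ and $h=b/n$. Fix an infinitely differentiable $\phi$ with support in $(0,1)$, such that $0\le\phi\le1$ and $\phi=1$ on $[\frac14,\frac34]$. Define

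$$m_\theta(x)=\sum_{j=0}^{\lfloor1/h\rfloor-1}\theta_j\,\phi(x/h-j).$$

There are at most $2n^\lambda$ cells, each containing $b$ design points. The bumps have disjoint supports, so

$$[m_\theta]_u\le Cn^{u\lambda}\max_j|\theta_j|,\qquad u=r,s.\tag{A.1}$$

Since $e\ge r\lambda-\kappa$, for small $c_0$ we have $m_\theta\in\mathcal R_n$ whenever $\max|\theta_j|\le w$.

Call an interior design point *central* if it lies in the middle half of its cell. At a central point of cell $j$ we have $m_\theta(x_i)=\theta_j$. At least one third of the interior points are central, and we write $\operatorname{av}'$ for the average over them.

Projecting the data in cell $j$ on its bump gives independent sufficient statistics $Z_j\sim N(\theta_j/\tau,1)$, where $\tau\ge\sigma b^{-1/2}$. The third entry of (1) yields

$$w/\tau\le c_0/\sigma,\qquad n^\lambda\alpha^2(w/\tau)^{2k+4}\le(c_0/\sigma)^{2k+4},\tag{A.2}$$

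the second inequality being for finite $k$. We take $c_0\le\sigma/8$. Any two mixtures of $N(t/\tau,1)$ over $|t|\le w$ are then within $\frac18$ in total variation.

*The case $k=\infty$.* Here $e\ge s\lambda$, so for small $c_0$ the curves with $\max|\theta_j|\le w$ also lie in $\mathcal S$. Let the $\theta_j$ be independent and uniform on $[-w,w]$, and let $P$ be the resulting law of the data. Conditioning on $\theta_j=t$ changes $P$ by at most $\frac18$ in total variation. The coverage assumption therefore gives

$$3\alpha\ge\operatorname{av}'\frac1{2w}\int_{-w}^wP(t\notin C_i)\,dt-\frac18\ge\frac78-\frac{\operatorname{av}'E_P|C_i|}{2w}.$$

Hence $\operatorname{av}E_P|C_i|\ge w/4$, which proves the theorem in this case.

*The priors for finite $k$.* For $k\ge2$, put

$$z=kw\{8(k+1)\alpha\}^{1/k},\qquad z_p=z(2p/k-1),\quad p=0,\dots,k.$$

For $k=0$, put $z=z_0=0$. In both cases $z\le w$. Let $\mu$ be uniform on $\{z_0,\dots,z_k\}$. By (A.1) and the second entry of (1), for small $c_0$ we have $m_\theta\in\mathcal S$ whenever $\max|\theta_j|\le z$.

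Let $\pi_0,\dots,\pi_k$ be the Lagrange polynomials for these nodes, and let $\delta_t$ be the point mass at $t$. For $0<t\le w$, define

$$\nu_t=\mu+4\alpha\Big[\delta_t+\delta_{-t}-\sum_{p=0}^k\{\pi_p(t)+\pi_p(-t)\}\delta_{z_p}\Big].$$

For $k\ge2$,

$$|\pi_p(\pm t)|\le(kw/z)^k=\{8(k+1)\alpha\}^{-1},$$

and for $k=0$ we have $\pi_0=1\le(8\alpha)^{-1}$. Since $\sum_p\pi_p=1$, it follows that $\nu_t$ is a probability measure on $[-w,w]$, and that

$$\nu_t\ge4\alpha(\delta_t+\delta_{-t}).\tag{A.3}$$

Let $D_q$ be the difference between the $q$th moments of $\nu_t$ and $\mu$. Interpolation gives $D_q=0$ for $q\le k$. Both measures are symmetric, so $D_{k+1}=0$. For $q\ge k+2$, the bound on $\pi_p$ and the inequality $z\le w$ give $|D_q|\le C\alpha w^q$.

*Distance between the mixtures.* Let $f_\mu$ and $f_t$ be the densities of $Z_j$ when $\theta_j$ has law $\mu$ and $\nu_t$, respectively. Let $\varphi$ be the standard normal density. Since $\mu$ is symmetric and $z\le\tau$, we have $f_\mu\ge\varphi/2$. Expansion in Hermite polynomials gives

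$$\chi^2:=\int\frac{(f_t-f_\mu)^2}{f_\mu}\le2\sum_{q\ge k+2}\frac{D_q^2}{q!\,\tau^{2q}}\le C\alpha^2(w/\tau)^{2k+4}.$$

For products over at most $2n^\lambda$ cells, the total variation distance is at most $\frac12\{\exp(2n^\lambda\chi^2)-1\}^{1/2}$. By (A.2), this is at most $\frac18$ for small $c_0$.

Let $P$ be the law of the data when the heights are independent with law $\mu$. Let $Q_{j,\pm t}$ be the law when $\theta_j=\pm t$ and the other heights are independent with law $\nu_t$. Cell $j$ contributes at most a further $\frac18$, so $P$ and $Q_{j,\pm t}$ are within $\frac14$ in total variation.

*From coverage to width.* Draw all the heights independently from $\nu_t$. By (A.3), the probability of a miss at a central point $x_i$ of cell $j$ is at least

$$4\alpha\sum_\pm Q_{j,\pm t}(\pm t\notin C_i)\ge4\alpha\Big\{\frac32-\sum_\pm P(\pm t\in C_i)\Big\}.$$

Every curve drawn is infinitely differentiable and lies in $\mathcal R_n$. The average of these miss probabilities over the central points is therefore at most $3\alpha$. Thus

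$$\operatorname{av}'\{P(t\in C_i)+P(-t\in C_i)\}\ge\tfrac34,\qquad 0<t\le w.$$

The law $P$ does not depend on $t$. Integration over $t$ gives $\operatorname{av}'E_P|C_i|\ge3w/4$, and so $\operatorname{av}E_P|C_i|\ge w/4$. Since $P$ is a mixture over curves in $\mathcal S$, the theorem follows. ∎

### A.2 Proof of Theorem 2

In this section the constants are uniform in $j$, in $k\le\ell$, and in $m\in\mathcal R_n\cup\mathcal S$. Write $\|\xi\|=(E|\xi|^\ell)^{1/\ell}$. Condition 1 gives $\|\varepsilon_i\|\le C\ell$. For independent centered variables, symmetrization and the inequalities of Khintchine and Minkowski give

$$\Big\|\sum\xi_i\Big\|\le2\ell^{1/2}\Big(\sum\|\xi_i\|^2\Big)^{1/2}.\tag{A.4}$$

Call a probability *negligible* if it tends to 0 faster than every power of $n$. By Markov's inequality, $P(|\xi|>u)$ is negligible when $\|\xi\|\le C\ell^{-1/2}u$.

Taylor's theorem and Condition 3 give

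$$|K_h*m(x)-m(x)|\le C[m]_uh^u,\qquad h\le x\le1-h,\quad u=r,s.\tag{A.5}$$

In particular, $\bar m=K_{h_J}*m$ is within $Cn^{-1/2}$ of $m$ on $[\eta/2,1-\eta/2]$.

*Lemma 1.* For $h_J\le h\le h_0$, $1\le v\le k\le\ell$, and $\eta\le x\le1-\eta$,

$$\Big|\frac kn\sum_{i\equiv v\ (\mathrm{mod}\ k)}K_h(x-x_i)m(x_i)-K_h*m(x)\Big|\le Cn^{-1/2}.$$

*Proof.* Since $r>\kappa+\frac12$, the quantity $nh_J$ grows as a positive power of $n$. The absolute weights therefore have a bounded sum, and replacing $m$ by $\bar m$ in both terms costs at most $Cn^{-1/2}$.

The function $f(y)=K_h(x-y)\bar m(y)$ is smooth and compactly supported. Because $|m|\le L$, we have $\int|f^{(q)}|\le C_qh_J^{-q}$ for every $q$. By Poisson summation, a Riemann sum for $f$ with step $k/n$ has error at most $C_q\{k/(nh_J)\}^q$ for $q\ge2$. A sufficiently large fixed $q$ completes the proof. ∎

*Lemma 2.* For even $k$ with $2\le k\le\ell$, let $D=\{\operatorname{av}d_j(x_i)^k\}^{1/k}$. Then $P(D>U_{jk})$ is negligible, and $EU_{jk}\le C(D+\ell^5\rho_{jk})$.

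*Proof.* Drop the subscripts $j$ and $k$, and put $R=\max(D,\ell^5\rho)$. We shall show that

$$\|T-D^k\|\le C\ell^{-1}R^k.\tag{A.6}$$

This suffices. If $D\le\ell^5\rho$, then $D\le U$ always. Otherwise $R=D$, and $D>U$ implies $T<D^k/2$, which has negligible probability. Also, $ET_+^{1/k}\le(E|T|)^{1/k}\le2R$.

Consider first the mean of $T$. By Lemma 1 and the inequality $n^{-1/2}\le\rho$, we have $|E\hat d_v(x_i)-d(x_i)|\le C\rho$. With this constant, put $u_i=|d(x_i)|+C\rho$ and $V=(\operatorname{av}u_i^k)^{1/k}$. Then $V\le R(1+C\ell^{-5})$, so $V^{k-1}\le2R^{k-1}$. Independence of the subsamples gives

$$|ET-D^k|\le\operatorname{av}\{u_i^k-|d(x_i)|^k\}\le Ck\rho V^{k-1}\le C\ell^{-4}R^k.$$

Consider next the fluctuation. By (A.4),

$$\|\hat d_v(x_i)-E\hat d_v(x_i)\|\le C\ell^{3/2}\{k/(nh)\}^{1/2}\le t:=C\ell^2(nh)^{-1/2}.$$

Let $X_i$ be $\prod_v\hat d_v(x_i)$ minus its mean. Expand each factor about its mean, and note that the norm of a product of independent variables is the product of their norms. This gives

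$$\|X_i\|\le(u_i+t)^k-u_i^k\le3kt\,u_i^{k-1}+(2kt)^k.$$

The last step follows by treating $u_i\ge kt$ and $u_i<kt$ separately.

Divide the $N$ interior indices into consecutive blocks of length $\lceil4nh\rceil$, the last possibly shorter. There are at most $C/h$ blocks. For a block $G$, put

$$S_G=N^{-1}\sum_{i\in G}X_i,\qquad V_G=N^{-1}\sum_{i\in G}u_i^k.$$

Hölder's inequality gives

$$\|S_G\|\le C\big\{kt\,h^{1/k}V_G^{(k-1)/k}+h(2kt)^k\big\}.$$

Since $2(k-1)/k\ge1$ and $\sum_GV_G=V^k$, we have $\sum_GV_G^{2(k-1)/k}\le V^{2(k-1)}$.

Each $X_i$ involves only observations within $2h$ of $x_i$. The sums over the odd-numbered blocks are therefore independent, as are those over the even-numbered blocks. Applying (A.4) to each family yields

$$\|T-ET\|\le C\ell^{1/2}\big\{kt\,h^{1/k}V^{k-1}+(2kt\,h^{1/(2k)})^k\big\}.$$

Now $th^{1/k}\le th^{1/(2k)}=C\ell^2\rho\le C\ell^{-3}R$, and $2\le k\le\ell$. The right side is thus at most $C\ell^{-3/2}R^k$, which proves (A.6). ∎

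*Coverage.* Let $m\in\mathcal R_n$. By (A.4), $\|\hat m(x_i;h_p)-E\hat m(x_i;h_p)\|\le C\ell^{3/2}(nh_p)^{-1/2}$. Lemma 2 and a union bound show that, outside an event of negligible probability,

$$|\hat m(x_i;h_p)-E\hat m(x_i;h_p)|\le\tfrac12\ell^2(nh_p)^{-1/2},\qquad \operatorname{av}d_j(x_i)^k\le U_{jk}^k,$$

for all interior $i$ and all $p$, $j$, and $k$. Suppose that these inequalities hold. Since $\bar m=K_{h_p}*m+\sum_{j>p}d_j$, Lemma 1 gives, for every $p$,

$$|\hat m(x_i;h_p)-m(x_i)|\le\ell^2(nh_p)^{-1/2}+\sum_{j>p}|d_j(x_i)|.$$

A point can therefore be missed only if $|d_j(x_i)|>B_j$ for some $j$.

If $B_j=\ell n^\kappa h_j^r$, then (A.5) shows that there is no such point at scale $j$. Otherwise $B_j=(2Jn^a)^{1/k}U_{jk}$ for some $k$, and Markov's inequality bounds the proportion of such points by $(2Jn^a)^{-1}$. The total proportion missed is at most $n^{-a}/2$. Both coverage statements follow.

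*Width.* Let $m\in\mathcal S$, so that $|d_j(x_i)|\le Ch_j^s$. Let $p$ be the largest index with $(nh_p)^{-1/2}\le n^{-e}$, which exists because $e<\frac12$. Fix $j>p$ and write $h_j=n^{-\lambda}$. Then $0<\lambda<1$ and $(1-\lambda)/2<e$. We claim that

$$EB_j\le C\ell^{11/2}n^{-e}.\tag{A.7}$$

This is immediate if $r\lambda-\kappa\ge e$, so suppose that $r\lambda-\kappa<e$. For even $k\ge2$, put

$$f_k=s\lambda-\frac ak,\qquad g_k=\frac{1-\lambda}2+\frac{\lambda-2a}{2k}.$$

For $k\le\ell$, Lemma 2 and the bound $J\le C\ell$ give

$$EB_j\le C\ell^{1/2}n^{a/k}(h_j^s+\ell^5\rho_{jk})\le C\ell^{11/2}(n^{-f_k}+n^{-g_k}).\tag{A.8}$$

Both $r\lambda-\kappa$ and $(1-\lambda)/2$ are less than $e$. Definition (1) therefore implies that $g_2\ge e$, and that $\max(f_k,g_{k+2})\ge e$ for every even $k\ge2$. Since $g_k\to(1-\lambda)/2<e$, there is a largest even $k$ with $g_k\ge e$. For this $k$ we also have $f_k\ge e$.

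If $k\le\ell$, then (A.8) gives (A.7). If $k>\ell$, use instead the largest even integer not exceeding $\ell$. This changes $f_k$ and $g_k$ by at most $(a+1)/(\ell-2)$, and hence changes the corresponding powers of $n$ by bounded factors. Thus (A.7) holds in either case.

Summation over $j>p$ gives $W_n(m)\le2Ew_p\le C\ell^{13/2}n^{-e}$, which completes the proof. ∎

### A.3 Proof of Corollary 1

(a) A kernel satisfying Condition 3 exists for every $s$. By Theorems 1 and 2, the required bands exist if and only if $e=e_S$.

Substitute $\lambda=\lambda_0+y$ in (1). For finite $k$, we have $e_k<e_S$ if and only if there is a $y$ with

$$0<y<\min\{\Delta,\ a/(ks)\},\qquad (k+1)y>\lambda_0-2a,$$

where $a/0=\infty$. Such a $y$ exists if and only if

$$\lambda_0-2a<(k+1)\min\{\Delta,\ a/(ks)\}.$$

Write $p_k=\{\lambda_0-(k+1)\Delta\}/2$. The last condition is equivalent to $a>\max(p_k,b_k)$. Hence $e<e_S$ if and only if $a>a^*$.

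(b) The sequence $p_k$ decreases to $-\infty$, and $b_k$ increases strictly to $s/(2s+1)^2$. The minimum in (3) is therefore attained and is less than this limit. It equals $b_k$ when $p_k\le b_k\le p_{k-2}$. These inequalities give the stated interval, because

$$\lambda_0-2b_k=\frac{(k+1)\lambda_0}{(2s+1)k+1}.$$

As $\Delta\to0$, each fixed $p_k$ tends to $\lambda_0/2>s/(2s+1)^2$. The minimizing $k$ thus tends to infinity, which gives the limit of $a^*$.

(c) The function $\max\{r\lambda-\kappa,(1-\lambda)/2\}$ takes its minimum $e_R$ only at $\lambda_R=(1+2\kappa)/(2r+1)$. If $2a\ge\lambda_R$, then $k=0$ and $\lambda=\lambda_R$ give $e=e_R$. If $2a<\lambda_R$, then $e_k>e_R$ for every finite $k$, and $e_\infty=e_S>e_R$ by Condition 2. Since the minimum in (1) is attained, $e>e_R$. ∎

### A.4 Proof of Theorem 3

Let $H_u$ be the Banach space of functions on $[0,1]$ with norm $|m|_u=\sup|m|+[m]_u$. The space $H_s$ embeds continuously in $H_r$; let $X$ be its closure there. By Fatou's lemma, $W_n$ is lower semicontinuous under uniform convergence of $m$. The same holds for $M_n$, because the sets $C_i$ are closed. Thus

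$$O_N=\{m\in X:\ M_n(m)>n^{-a}\text{ for some }n\ge N\}$$

is open in $X$. By Baire's theorem, it suffices to show that each $O_N$ is dense.

Take $m_1\in H_s$ and $\gamma>0$. The set $\{m\in H_s:|m-m_1|_r<\gamma\}$ is nonempty and open in $H_s$. By assumption, it is covered by the closed sets

$$F_q=\{m\in H_s:\ W_n(m)\le qn^{-e'}\text{ for all }n\ge q\},\qquad q=1,2,\dots.$$

Baire's theorem gives an $m_0$ with $|m_0-m_1|_r<\gamma$ that is interior to some $F_q$. Choose $L<\gamma/2$ so small that $m_0+\mathcal S\subset F_q$.

Apply Theorem 1, with this $L$, to the band obtained by adding $m_0(x_i)$ to the data, computing $C_i$, and subtracting $m_0(x_i)$. For large $n$, its expected width on $\mathcal S$ is at most $qn^{-e'}<cn^{-e}$. Hence there are $n\ge N$ and an infinitely differentiable $g$ with $|g|_r\le2L$ such that $M_n(m_0+g)>n^{-a}$. The function $m_0+g$ lies in $O_N$ and is within $2\gamma$ of $m_1$. This proves that $O_N$ is dense. ∎

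## REFERENCES

Armstrong, T. B., and Kolesár, M. (2020), "Simple and Honest Confidence Intervals in Nonparametric Regression," *Quantitative Economics*, 11, 1–39.

Armstrong, T. B., Kolesár, M., and Plagborg-Møller, M. (2022), "Robust Empirical Bayes Confidence Intervals," *Econometrica*, 90, 2567–2602.

Cai, T. T., and Low, M. G. (2011), "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *The Annals of Statistics*, 39, 1012–1041.

Cai, T. T., Low, M. G., and Ma, Z. (2014), "Adaptive Confidence Bands for Nonparametric Regression Functions," *Journal of the American Statistical Association*, 109, 1054–1070.

Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2018), "On the Effect of Bias Estimation on Coverage Accuracy in Nonparametric Inference," *Journal of the American Statistical Association*, 113, 767–779.

Carpentier, A. (2013), "Honest and Adaptive Confidence Sets in $L_p$," *Electronic Journal of Statistics*, 7, 2875–2923.

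Genovese, C., and Wasserman, L. (2008), "Adaptive Confidence Bands," *The Annals of Statistics*, 36, 875–905.

Hall, P., and Horowitz, J. (2013), "A Simple Bootstrap Method for Constructing Nonparametric Confidence Bands for Functions," *The Annals of Statistics*, 41, 1892–1921.

Härdle, W., and Bowman, A. W. (1988), "Bootstrapping in Nonparametric Regression: Local Adaptive Smoothing and Confidence Bands," *Journal of the American Statistical Association*, 83, 102–110.

Hoffmann, M., and Nickl, R. (2011), "On Adaptive Inference and Confidence Bands," *The Annals of Statistics*, 39, 2383–2409.

Ingster, Yu. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025), "Testing Imprecise Hypotheses," arXiv preprint.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

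Low, M. G. (1997), "On Nonparametric Confidence Intervals," *The Annals of Statistics*, 25, 2547–2554.

Nychka, D. (1988), "Bayesian Confidence Intervals for Smoothing Splines," *Journal of the American Statistical Association*, 83, 1134–1143.

Pratt, J. W. (1961), "Length of Confidence Intervals," *Journal of the American Statistical Association*, 56, 549–567.

Priestley, M. B., and Chao, M. T. (1972), "Non-parametric Function Fitting," *Journal of the Royal Statistical Society*, Ser. B, 34, 385–392.

Wahba, G. (1983), "Bayesian 'Confidence Intervals' for the Cross-Validated Smoothing Spline," *Journal of the Royal Statistical Society*, Ser. B, 45, 133–150.
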